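\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}\;}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rn}{\mathbb{R}^N}
\newcommand{\oo}{\Omega}
\newcommand{\n}{\nabla}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Hs}{H^1_\sigma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

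\begin{document}

\title{Shape Identification from the Drag of a\\ Time-dependent Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.\;} We ask whether the drag of a body determines its shape. The body lies in an unbounded Navier--Stokes fluid, initially at rest, whose velocity at infinity is a prescribed function of time. It may be any nonempty compact set which is the closure of its interior and has a connected complement. In the plane we construct one smooth stream of fixed direction, independent of the body, such that the exact drag history on an arbitrarily short initial time interval determines the body up to translation and reflection in the direction of the stream. The history of the viscous dissipation does the same. In three dimensions the analogous result holds for a stream whose direction varies in a plane, and, among bodies of revolution, for an axial stream. These statements are false for the Stokes equations. The proof extracts scattering data of the body from the nonlinear terms of the response at complex frequencies.\\[8pt]
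\textbf{Keywords.\;} shape identification; drag; state derivative; inverse scattering; time-dependent Navier--Stokes equations.\\[8pt]
\textbf{AMS(2020) subject classifications.\;} 35R30, 35Q30, 76D05, 49Q10.

\section{Introduction}
The force that a stream exerts on a body is what wind tunnels and towing tanks are built to record. Together with the viscous dissipation, it is also the usual objective in the design of vehicles, wings and hulls. In a given steady flow the drag is one number, shared by many shapes. In an unsteady stream it is a function of time, and one may ask, in the spirit of Kac \cite{kac}, how much of the shape this function retains.

Gao, Ma and Zhuang \cite{gmz} computed the shape gradients of a tracking functional and of a vorticity functional for time-dependent Navier--Stokes flow, and recovered an obstacle numerically from the velocity field around it. Uniqueness theorems for this kind of problem use spatially resolved data, typically the velocity and the stress on part of an outer wall (see \cite{acfko,dfo}). Stability is studied in \cite{bal}, reconstruction in Stokes flow in \cite{mun}, ideal fluids in \cite{cmm}, and a related geometric inverse problem in \cite{koz}. The usual uniqueness proof continues the flow from the set where it is observed, and a net force offers no such set. The dependence of the unsteady force on the shape has been analysed at low Reynolds number (see \cite{lw,lb}), but we know of no earlier theorem which recovers an arbitrary shape from it.

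We prove that one scalar function of time, known exactly for one specially designed stream, is enough. This function may be the drag, or the vorticity functional of \cite{gmz} viewed as a function of the time horizon. The fluid fills the whole exterior of the obstacle, which needs no boundary regularity and may have several components. In the plane a stream of fixed direction suffices. In space we need two directions, except among bodies of revolution. The obstacle is determined up to the translations and the reflection which leave the experiment unchanged.

The mechanism is the following. At a negative Laplace frequency the Stokes system carries shear waves to infinity. There the convective term with a uniform stream $a$ multiplies a wave of direction $\theta$ by a multiple of $a\cdot\theta$. The higher derivatives of the drag with respect to the stream therefore resolve the directions of the waves, although the measurement has no spatial resolution. We show that they give enough information on the scattering operator of the obstacle to recover it.

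Several of the tools are borrowed. The use of higher order linearization in inverse problems follows Kurylev, Lassas and Uhlmann \cite{klu}. Salo and Tzou \cite{st} combined it with a measurement at one point, while allowing arbitrary boundary inputs. Packing countably many experiments into one is an idea of control theory \cite{sus} and of parabolic inverse problems \cite{cy}. The range identity in Lemma \ref{lem:scat} is a low frequency form of Kirsch's factorization method \cite{kir}, and Lemma \ref{lem:carrier} follows Kusiak and Sylvester \cite{ks}.

Section 2 fixes the functional setting and states the main result, Theorem \ref{thm:main}. In section 3 we differentiate the state to all orders with respect to the stream, and find the leading singularities of the derivatives near the spectrum of the Stokes operator. Section 4 identifies the obstacle from these singularities.

\section{Preliminaries and statement of the problem}
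\subsection{Elements of the functional setting and notations}
Let $N=2$ or $3$. An \textbf{obstacle} is a nonempty compact set $S\subset\rn$ which is the closure of its interior and whose complement $\oo$ is connected. We fix an open ball $B\supset S$ centred at the origin.

Functions may be complex valued. We write $(u,v)=\int_{\rn}u\cdot v\dd x$ for the bilinear pairing and $\ip uv=(u,\bar v)$ for the Hermitian one, and extend both to dualities. The $L^p$ norm is $\norm\cdot_p$. The Fourier transform is unitary, and the $H^{\pm1}$ norms are defined by the weights $(1+|\xi|^2)^{\pm1}$. The divergence free subspaces of $H^{\pm1}(\rn)^N$ are denoted by $H^{\pm1}_\sigma$, and $\Hs(\oo)$ is the closure in $\Hs$ of the smooth divergence free fields with compact support in $\oo$. For a unit vector $\theta$, $P_\theta$ is the orthogonal projection onto $\theta^\perp$. The Leray projection $\mathbb P$ has the symbol $P_{\xi/|\xi|}$.

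The Stokes operator $A\ge0$ is the self-adjoint operator associated with the form $\ip{\n u}{\n v}$ on $\Hs(\oo)$. For $\lambda\notin(-\infty,0]$ and $h\in H^{-1}(\rn)^N$, let $R(\lambda)h$ be the solution $w\in\Hs(\oo)$ of
\[
\lambda(w,\varphi)+(\n w,\n\varphi)=(h,\varphi)\qquad\forall\varphi\in\Hs(\oo).
\]
The operator $R(\lambda)$ is holomorphic in $\lambda$. For bounded $\lambda$ the spectral theorem gives
\begin{equation}\label{res}
\norm{R(\lambda)h}_{H^1}\le C|\mathrm{Im}\,\lambda|^{-1}\norm h_{H^{-1}} .
\end{equation}
The free resolvent is $R_0(\lambda)=(\lambda-\Delta)^{-1}:H^{-1}_\sigma\to\Hs$. For $a\in\rn$ we choose a real divergence free field $g_a\in C_c^\infty(\rn)^N$, linear in $a$ and equal to $a$ on $3B$.

We shall use three classical facts.
\begin{lemma}[{\cite[Ch.~III]{galdi}}]\label{lem:cut}
Every element of $\Hs$ which vanishes in $B$ belongs to $\Hs(\oo)$. Every $w\in\Hs$ agrees in $B$ with some $w^\flat\in\Hs$ such that $\norm{w^\flat}_{H^1}\le C\norm w_{H^1(2B)}$.
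\end{lemma}
\begin{lemma}[\cite{dou}]\label{lem:douglas}
Let $A_1,A_2$ be bounded operators between Hilbert spaces with the same target. If $\norm{A_1^*u}\le C\norm{A_2^*u}$ for all $u$, then $\Ran A_1\subset\Ran A_2$.
\end{lemma}
\begin{lemma}[Rellich, see \cite{ck}]\label{lem:rellich}
Let $k>0$. For a compactly supported distribution $\nu$, let $z_\nu$ be the outgoing solution of $(\Delta+k^2)z=\nu$.
\begin{itemize}
\item[(1)] If $\hat\nu=\hat\nu'$ on $\{|\xi|=k\}$, then $z_\nu=z_{\nu'}$ in the unbounded component of the complement of $\mathrm{supp}\,\nu\cup\mathrm{supp}\,\nu'$.
\item[(2)] If $z_\nu$ agrees near infinity with a solution of $(\Delta+k^2)z=0$ in all of $\rn$, then $\hat\nu=0$ on $\{|\xi|=k\}$.
\end{itemize}
\end{lemma}

\subsection{Statement of the shape identification problem}
Let $\alpha>0$ be the viscosity, and let the stream $V$ belong to $\mathcal C_T:=\{V\in C^1([0,T];\rn):V(0)=0\}$. The state system is
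\begin{equation}\label{ns}
\left\{\begin{array}{ll}
\partial_ty-\alpha\Delta y+(y\cdot\n)y+\n p=0,\quad \mdiv y=0&\mbox{in }\oo\times(0,T),\\
y=0&\mbox{on }\partial S\times(0,T),\\
y(x,t)\to V(t)&\mbox{as }|x|\to\infty,\\
y(0)=0&\mbox{in }\oo .
\end{array}\right.
\end{equation}
We extend $y$ by zero to $S$ and put $w=y-V$. By a solution we mean $w\in C([0,T];\Hs)$ such that $w(0)=0$, $w+g_V\in\Hs(\oo)$ and
\begin{equation}\label{weak}
\frac{\dd}{\dd t}(w,\varphi)+\alpha(\n w,\n\varphi)+((y\cdot\n)w,\varphi)=0\qquad\forall\varphi\in\Hs(\oo).
\end{equation}
Let $e$ be the first coordinate vector. The \textbf{drag} and the \textbf{vorticity functional} are
\begin{align}
\cD_S(t)&=-\frac{\dd}{\dd t}(w,g_e)-\alpha(\n w,\n g_e)-((y\cdot\n)w,g_e),\label{drag}\\
\cJ_S(t)&=\frac\alpha2\int_0^t\!\!\int_\oo|\curl y|^2\dd x\dd s=\frac\alpha2\int_0^t(\n w,\n w)\dd s.\label{cost}
\end{align}
The time derivative in \eqref{drag} is distributional, and by \eqref{weak} $\cD_S$ does not depend on the choice of $g_e$. For a smooth boundary, Green's formula shows that $\cD_S$ is the component along $e$ of the total force of the fluid on $S$. The quantity $2\cJ_S(t)$ is the energy dissipated up to time $t$.

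The substitution $x=\sqrt\alpha\,\tilde x$, $y=\sqrt\alpha\,\tilde y$ dilates $S$ and multiplies $V$, $\cD_S$ and $\cJ_S$ by constants. We therefore take $\alpha=1$ in all proofs.

\begin{lemma}\label{lem:state}
For each stream $V$ the solution is unique and exists for a short time. For each $T>0$ it exists on $[0,T]$ when $V$ is near $0$ in $\mathcal C_T$, and $V\mapsto w$ is analytic there. Suppose that $V$ extends holomorphically to the sector $|\arg t|<\pi/3$, with $V,V'$ bounded on its bounded subsets. Then each Taylor term of the map $V\mapsto w$, evaluated at $V$, is holomorphic in $t$ in this sector and bounded on its bounded subsets.
\end{lemma}
\begin{proof}
We argue as in \cite{fk}. For $v=w+g_V$ and $y=V-g_V+v$, equation \eqref{weak} is equivalent to
\begin{equation}\label{mild}
v(t)=\int_0^te^{-(t-s)A}\big[g_{V'}-\Delta g_V-(y\cdot\n)y\big](s)\dd s .
\end{equation}
Interpolation between $L^2$ and $\Hs(\oo)\subset L^6$ gives $D(A^{1/4})\subset L^3$. Hence
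\begin{equation}\label{semi}
\norm{e^{-tA}h}_{H^1}\le C(1+|t|^{-3/4})\norm h_{L^2+L^{3/2}},\qquad|\arg t|\le\pi/3 .
\end{equation}
The term $(y\cdot\n)y$ is a bounded quadratic function of $(V,v)\in\rn\times\Hs$ with values in $L^2+L^{3/2}$. The first two assertions follow from the contraction principle and the analytic implicit function theorem. The Taylor terms are obtained by iterating \eqref{mild}, so the last assertion follows by induction after the substitution $s=t\tau$, $0<\tau<1$.
\end{proof}

We now define the experiment. Let $L\subset\rn$ be a subspace containing $e$; it is the set of directions available to the stream. Fix a basis of $L$. Choose $L$-valued polynomials $p_j$, $j\ge1$, with degree and coefficients bounded by $j$, such that every polynomial with rational coefficients occurs infinitely often. Put $Q_j(t)=\exp(-1/t)p_j(t)$ for $t>0$ and $Q_j(t)=0$ for $t\le0$, and set
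\begin{equation}\label{input}
V_L(t)=\sum_{j\ge1}\varepsilon_jQ_j(t-2^{-j}),\qquad\varepsilon_j=\exp(-j!).
\end{equation}
This function is $C^\infty$ on $\R$ and vanishes for $t\le0$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\kappa\ne0$. Let $S_1,S_2$ be obstacles, each placed in the stream $V=\kappa V_L$, and let $T>0$ be any time up to which both solutions exist. Assume that
\[
\cD_{S_1}=\cD_{S_2}\mbox{ on }(0,T)\qquad\mbox{or}\qquad\cJ_{S_1}=\cJ_{S_2}\mbox{ on }(0,T).
\]
\begin{itemize}
\item[(i)] If $L=\rn$, then $S_2$ is a translate of $S_1$.
\item[(ii)] If $\dim L=N-1$, then $S_2$ is a translate of $S_1$ or of its mirror image in $L$.
\item[(iii)] If $N=3$, $L=\R e$, and each obstacle is invariant under the rotations about some axis parallel to $e$, then $S_2$ is a translate of $S_1$.
\end{itemize}
\end{theorem}

For $N=2$, part (ii) concerns a stream of fixed direction. The conclusions are optimal, since translations and the reflection in $L$ do not change the data.

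\begin{remark}\rm
The nonlinearity is essential. Without the convective term, $y(-x,t)$ is the flow past $-S$ in the same stream, so $S$ and $-S$ give the same data. Thus the Stokes equations cannot tell a symmetric wedge or a cone which points upstream from one which points downstream.
\end{remark}

\begin{remark}\rm
If the body is towed with velocity $-V$ through a fluid at rest, the force changes by a multiple of $V'$, and the inertia of the body adds another such multiple. The theorem and its proof are unaffected, even if these multiples are unknown, because the identification uses only Taylor terms of order at least two.
\end{remark}

\section{Higher order state derivative approach}
We first show that the single experiment \eqref{input} determines the derivatives of all orders of the measured quantity with respect to the stream. We then introduce the scattering operator of the obstacle and find it in the singularities of these derivatives.

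\subsection{State derivatives with respect to the stream}
For $a\in\rn$ and $\lambda\notin(-\infty,0]$, the linear response is
\[
w[a,\lambda]=-g_a+R(\lambda)(\lambda-\Delta)g_a .
\]
It is the unique $w\in-g_a+\Hs(\oo)$ such that $\lambda(w,\varphi)+(\n w,\n\varphi)=0$ for all $\varphi\in\Hs(\oo)$.

Consider finitely many directions $a_j\in L$ and frequencies $\lambda_j\in\mathbb C$. For a set $I$ of indices put $\lambda_I=\sum_{j\in I}\lambda_j$. The frequencies are \emph{admissible} if $\lambda_I\notin(-\infty,0]$ for every nonempty $I$. In that case we set $w_{\{j\}}=w[a_j,\lambda_j]$ and $y_{\{j\}}=a_j+w_{\{j\}}$. For $|I|\ge2$ we set
\begin{equation}\label{rec}
h_I=\sum_{\emptyset\ne K\subsetneq I}(y_K\cdot\n)w_{I\setminus K},\qquad y_I=w_I=-R(\lambda_I)h_I,
\end{equation}
\begin{equation}\label{kern}
\mathsf D_I=(h_I,w[e,\lambda_I]),\qquad\mathsf J_I=\sum_{\emptyset\ne K\subsetneq I}(\n w_K,\n w_{I\setminus K}).
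\end{equation}
In \eqref{kern}, $w[e,\lambda_I]$ acts as the adjoint state. Conjugating all frequencies conjugates all these quantities.

\begin{theorem}\label{thm:kernels}
Under the hypothesis of Theorem \ref{thm:main} on the drag (respectively on the vorticity functional), the two obstacles have the same $\mathsf D_I$ (respectively the same $\mathsf J_I$) for all $|I|\ge2$, all directions in $L$ and all admissible frequencies.
\end{theorem}
\begin{proof}
For a stream $V$, let $\cM[V](t)$ be $\int_0^t(\cD_{S_1}-\cD_{S_2})$, respectively $\cJ_{S_1}(t)-\cJ_{S_2}(t)$. By Lemma \ref{lem:state}, $\cM$ is analytic from a neighbourhood of $0$ in $\mathcal C_{T'}$ to $C[0,T']$, for every $T'$. Let $\cM_n$ be its Taylor term of order $n$.

\emph{Step 1: all Taylor terms vanish.} Let $Q$ be one of the functions $Q_j$ with rational coefficients. Suppose that some $\cM_n[Q]$ is not identically zero on $(0,\infty)$, and take the least such $n$. Consider large $j$ with $Q_j=Q$.

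On $[0,2^{1-j}]$ the terms of \eqref{input} with index less than $j$ vanish. The sum of those with index greater than $j$ is $O(\varepsilon_{j+1}^{1/2})$ in $\mathcal C_1$. Since $\cM$ is causal, invariant under time delays and locally Lipschitz, the hypothesis gives
\[
|\cM[\kappa\varepsilon_jQ](t)|\le C\varepsilon_{j+1}^{1/2}\le C\varepsilon_j^{n+1},\qquad0\le t\le2^{-j}.
\]
Hence $|\cM_n[Q]|\le C\varepsilon_j$ on $[0,2^{-j}]$, with $C$ independent of $j$.

The function $\cM_n[Q]$ is holomorphic and bounded in $\{|t|<1,\ 0<\arg t<\pi/4\}$. Seen from a fixed point $t_0$ of this sector, the segment $(0,2^{-j})$ has harmonic measure at least $c\,2^{-4j}$, as the map $t\mapsto t^4$ shows. The two constants theorem yields
\[
\log|\cM_n[Q](t_0)|\le C-c\,2^{-4j}j!\longrightarrow-\infty .
\]
So $\cM_n[Q]$ vanishes in this sector, and on $(0,\infty)$ by analytic continuation. This is a contradiction.

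Now let $V$ be smooth, $L$-valued and zero near $t=0$. On any $[0,T']$ we can approximate $\exp(1/t)V(t)$ in $C^1$ by rational polynomials. It follows that $\cM_n[V]=0$ on $(0,\infty)$ for all $n$.

\emph{Step 2: positive frequencies.} Let $\lambda_j>0$ and $V=\chi(t)\sum_js_j\exp(\lambda_jt)a_j$, where $\chi$ is smooth, zero near $0$ and equal to $1$ for $t\ge1$. Let $w_I(t)$ be the coefficient of $\prod_{j\in I}s_j$ in the Taylor series of $w$. Induction on $|I|$ in \eqref{mild}, with \eqref{semi} and dominated convergence, shows that $\exp(-\lambda_It)w_I(t)$ is bounded in $\Hs$ and tends to $w_I$ as $t\to\infty$.

Let $|I|\ge2$. The corresponding coefficient of $\cJ_S(t)$, multiplied by $\lambda_I\exp(-\lambda_It)$, then tends to $\mathsf J_I/2$. For $\int_0^t\cD_S$ the limit is
\[
-\lambda_I(w_I,g_e)-(\n w_I,\n g_e)-(h_I,g_e).
\]
By the equation for $w_I$, we may replace $g_e$ here by $-w[e,\lambda_I]$. The first two terms then cancel, because $w_I\in\Hs(\oo)$, and $\mathsf D_I$ remains. Step 1 now gives the assertion for positive frequencies.

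\emph{Step 3: continuation.} The expressions \eqref{kern} are holomorphic on the open set of admissible frequencies. This set is connected. Indeed, adding the same $s\ge0$ to all $\lambda_j$ preserves admissibility, and for large $s$ leads into the convex set where all $\mathrm{Re}\,\lambda_j>0$.
\end{proof}

\subsection{Scattering operator of the obstacle}
The forces that the obstacle can exert on the fluid form the Hilbert space
\[
\cX=\{f\in H^{-1}_\sigma:\ \ip f\varphi=0\quad\forall\varphi\in\Hs(\oo)\}.
\]
By Lemma \ref{lem:cut}, $|\ip fw|\le C\norm f\norm w_{H^1(2B)}$ for $f\in\cX$ and $w\in\Hs$. The Hahn--Banach theorem gives
\begin{equation}\label{loc}
f=\mathbb P\tilde f,\qquad\mathrm{supp}\,\tilde f\subset\overline{2B},\qquad\norm{\tilde f}_{H^{-1}}\le C\norm f .
\end{equation}
In particular the Fourier transform of $\tilde f$ is entire, and its $C^1$ norm on $\{|\xi|\le1\}$ is at most $C\norm f$. Moreover $\curl f$ is supported in $S$, since $f$ annihilates the curls of test functions supported in $\oo$.

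Let $\cX^*$ be the antidual of $\cX$, and define $\tau:\Hs\to\cX^*$ by $\ip{\tau w}f=\ip wf$. The kernel of $\tau$ is $\Hs(\oo)$. Put $\Lambda(\lambda)=\tau R_0(\lambda):\cX\to\cX^*$. Whenever $\Lambda(\lambda)$ is invertible, we have the Krein type formulas
\begin{equation}\label{krein}
R=R_0-R_0\Lambda^{-1}\tau R_0\quad\mbox{on }H^{-1}_\sigma,\qquad w[e,\lambda]=-R_0(\lambda)\Lambda(\lambda)^{-1}\tau g_e .
\end{equation}
Indeed, the right hand sides satisfy the defining equations and have the required images under $\tau$.

Let $\cH$ be the space of square integrable tangent vector fields on the unit sphere. Define $\Gamma_s:\cX\to\cH$ by
\[
(\Gamma_sf)(\theta)=c_s\hat f(\sqrt s\,\theta),\qquad c_s=\big(\tfrac12s^{(N-2)/2}\big)^{1/2}.
\]
Polar coordinates give
\begin{equation}\label{spec}
\ip{\Lambda(\lambda)f}{f'}=\int_0^\infty\frac{\rho(s)}{s+\lambda}\dd s,\qquad\rho(s)=\ip{\Gamma_sf}{\Gamma_sf'}.
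\end{equation}
For $0<E<1/2$ write $k=\sqrt E$ and $\Gamma=\Gamma_E$. By \eqref{loc}, $\Gamma$ is compact and its range consists of real analytic fields.

\begin{lemma}\label{lem:scat}
For all sufficiently small $E>0$ the following statements hold.
\begin{itemize}
\item[(1)] As $\eta\to0^\pm$, $\Lambda(-E+i\eta)$ converges in norm to an invertible operator $\Lambda_\pm$.
\item[(2)] Put $F=\Gamma\Lambda_-^{-1}\Gamma^*$. Then $F^*=\Gamma\Lambda_+^{-1}\Gamma^*$, and the \textbf{scattering operator} $\Sigma=\mathrm{Id}-2\pi iF$ is unitary.
\item[(3)] The operator $G=(F+F^*)/2$ is nonnegative, and $\Ran G^{1/2}=\Ran\Gamma$.
\item[(4)] The field $U=-\Gamma\Lambda_+^{-1}\tau g_e$ is not zero.
\end{itemize}
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $E$. By \eqref{loc}, the $C^{1/2}[0,1]$ norm of $\rho$ is at most $C\norm f\norm{f'}$. Also $\int_0^\infty|\rho|(1+s)^{-1}\dd s\le\norm f\norm{f'}$, with equality if $f=f'$. Plemelj's formula gives the norm limits
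\[
\Lambda_\pm=\Lambda_0\mp i\pi\Gamma^*\Gamma,\qquad
\ip{\Lambda_0f}{f'}=\int_0^{2E}\frac{\rho(s)-\rho(E)}{s-E}\dd s+\int_{2E}^\infty\frac{\rho(s)}{s-E}\dd s .
\]
Hence $\Lambda_0$ is Hermitian, $\norm{\Lambda_\pm}\le C|\log E|$, and for small $E$
\begin{equation}\label{coer}
\ip{\Lambda_0f}f\ge(1-C\sqrt E)\norm f^2\ge\tfrac12\norm f^2 .
\end{equation}
The Lax--Milgram lemma gives (1).

The operators $\Lambda_\pm$ are adjoint to each other, and $\Lambda_--\Lambda_+=2\pi i\Gamma^*\Gamma$. Thus $F^*-F=2\pi iF^*F=2\pi iFF^*$, which gives (2).

For $f=\Lambda_-^{-1}\Gamma^*u$ we have $\ip{Gu}u=\ip{\Lambda_0f}f$. By \eqref{coer} this is comparable to $\norm{\Gamma^*u}^2$ at fixed $E$. Lemma \ref{lem:douglas} gives (3).

Finally let $f=\Lambda_+^{-1}\tau g_e$, and suppose that $\Gamma f=0$. For a unit vector $\theta\perp e$, the Fourier transform of $e\cdot\tilde f$ vanishes at $k\theta$. Its value at $0$ is therefore at most $Ck\norm f$ in modulus. Since $g_e=e$ near the support of $\tilde f$,
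\[
\tfrac12\norm f^2\le|\ip{\Lambda_+f}f|=|\ip{g_e}{\tilde f}|\le Ck\norm f .
\]
Consequently $\norm{\tau g_e}\le Ck|\log E|$. But $\tau g_e\ne0$, because $g_e$ does not vanish in the interior of $S$. This is a contradiction for small $E$.
\end{proof}

From now on $E$ is fixed so that Lemma \ref{lem:scat} holds for both obstacles.

\subsection{State derivatives near the spectrum}
Let $\delta\to0^+$, all other parameters being fixed. We write $v\simeq v'$ if $\norm{v-v'}_{H^1}=o(\delta^{-1/2})$. For a continuous $u\in\cH$ and a real $\beta\ne0$, define the wave packet $\Psi_\beta u\in\Hs$ by
\[
\widehat{\Psi_\beta u}(\sqrt s\,\theta)=\frac{u(\theta)}{c_s(s-E+i\delta\beta)}\quad\mbox{if }|s-E|<E/2,
\]
and by zero otherwise. Plancherel's theorem, the Hausdorff--Young inequality and a residue computation give
\begin{equation}\label{size}
\norm{\Psi_\beta u}_{H^1}\le C\delta^{-1/2}\norm u_\cH,\qquad\norm{\Psi_\beta u}_4=O(\delta^{-1/4}),
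\end{equation}
\begin{equation}\label{gram}
\lim_{\delta\to0}\delta\ip{\Psi_\beta u}{\Psi_{\beta'}u'}=
\left\{\begin{array}{ll}2\pi\ip u{u'}/|\beta+\beta'|&\mbox{if }\beta\beta'>0,\\ 0&\mbox{if }\beta\beta'<0.\end{array}\right.
\end{equation}
For the pairing of the gradients, the limit \eqref{gram} is multiplied by $E$.

Let $X_a$ be the multiplication by $ik\,a\cdot\theta$ in $\cH$. Let $\Sigma_{\beta'\beta}$ be $\Sigma$ if $\beta>0>\beta'$, $\Sigma^*$ if $\beta<0<\beta'$, and the identity if $\beta\beta'>0$. These operators preserve continuous fields.

\begin{lemma}\label{lem:packet}
We have $(a\cdot\n)\Psi_\beta u\simeq\Psi_\beta X_au$, and $w[e,-E+i\delta\beta]\simeq\Psi_\beta U$ if $\beta>0$. For distinct nonzero $\beta,\beta'$,
\begin{equation}\label{step}
i\delta(\beta'-\beta)R(-E+i\delta\beta')\Psi_\beta u\simeq\Psi_\beta u-\Psi_{\beta'}\Sigma_{\beta'\beta}u .
\end{equation}
\end{lemma}
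\begin{proof}
The first relation holds because $|\sqrt s-k|\le C|s-E|$. Likewise $\norm{\Gamma_sf-\Gamma f}\le C|s-E|\norm f$ for $|s-E|<E/2$. Thus $R_0(-E+i\delta\beta)f-\Psi_\beta\Gamma f$ is bounded in $H^1$ by $C\norm f$. With \eqref{size}, this shows that
\begin{equation}\label{emit}
R_0(-E+i\delta\beta)f_\delta\simeq\Psi_\beta\Gamma f\qquad\mbox{whenever }f_\delta\to f\mbox{ in }\cX .
\end{equation}
The second relation follows from \eqref{krein} and \eqref{emit}.

Next, we have the exact identity
\[
i\delta(\beta'-\beta)R_0(-E+i\delta\beta')\Psi_\beta u=\Psi_\beta u-\Psi_{\beta'}u .
\]
Plemelj's formula, applied to $\ip{\tau\Psi_\beta u}f=\int_{|s-E|<E/2}\ip u{\Gamma_sf}(s-E+i\delta\beta)^{-1}\dd s$, gives
\[
\tau(\Psi_\beta u-\Psi_{\beta'}u)\to i\pi(\sgn\beta'-\sgn\beta)\Gamma^*u\qquad\mbox{in the norm of }\cX^*.
\]
By \eqref{krein} and \eqref{emit}, replacing $R_0$ by $R$ therefore adds, modulo $\simeq$, the term $\Psi_{\beta'}(2\pi iFu)$ if $\beta>0>\beta'$, the term $-\Psi_{\beta'}(2\pi iF^*u)$ if $\beta<0<\beta'$, and nothing otherwise. This is \eqref{step}.
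\end{proof}

Let $M$ be a finite set of indices with directions $a_j\in L$ and small frequencies $\lambda_j=i\delta\gamma_j$. Add an index $0\notin M$ with $a_0=e$ and $\lambda_0=-E+i\delta\beta_\emptyset$. The numbers $\gamma_j$ and $\beta_\emptyset$ are real. For $K\subset M$ put
\[
\gamma_K=\sum_{j\in K}\gamma_j,\qquad\beta_K=\beta_\emptyset+\gamma_K,\qquad X_K=\prod_{j\in K}X_{a_j},\qquad\mu_K=\prod_{j\in K}(-i\delta\gamma_j).
\]
We assume that
\begin{equation}\label{nondeg}
\beta_\emptyset>0,\qquad\gamma_K\ne0\ \mbox{ and }\ \beta_K\ne0\quad\mbox{for all nonempty }K\subset M,
\end{equation}
so that the frequencies are admissible.

We first bound the terms which contain only small frequencies. In dimension two they feel the Stokes paradox. Accordingly we put $\ell=|\log\delta|^{1/2}$ if $N=2$, and $\ell=1$ if $N=3$.

\begin{lemma}\label{lem:low}
For $j\in M$, $\emptyset\ne K\subset M$ and $v\in H^1$,
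\begin{align}
&\norm{w_{\{j\}}}_4=o(\delta^{-1/4}),&&\norm{\,|w_{\{j\}}||v|\,}_2\le C\norm v_{H^1},\label{low1}\\
&\norm{\n w_K}_2\le C\delta^{(1-|K|)/2},&&\norm{\,|w_K||v|\,}_2\le C\ell\,\delta^{(1-|K|)/2}\norm v_{H^1}.\label{low2}
\end{align}
\end{lemma}
\begin{proof}
Let $[w]^2=\norm{\n w}_2^2+\delta\norm w_2^2$. Then
\begin{equation}\label{lady}
\norm w_4\le C\delta^{(N-4)/8}[w],\qquad\norm{\,|w||v|\,}_2\le C\ell\,[w]\norm v_{H^1}.
\end{equation}
The first bound is Ladyzhenskaya's inequality. For the second, split $w$ in frequency at $|\xi|=1$. The low part is bounded in $L^\infty$ by $C\ell[w]$, by the Cauchy--Schwarz inequality. The high part is bounded in $H^1\subset L^4$ by $C[w]$.

Observe that $|\lambda_K\norm w_2^2+\norm{\n w}_2^2|\ge c[w]^2$. Let $g$ be any real divergence free test field equal to $a_j$ near $S$. Testing the equation for $w_{\{j\}}$ with $\overline{w_{\{j\}}}+g$ gives $[w_{\{j\}}]\le C[g]$. If $N=3$ we take $g=g_{a_j}$. If $N=2$ we take
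\[
g=\n^\perp\big(\zeta(\log|x|/|\log\delta|)\,\psi\big),
\]
where $\psi$ is linear with $\n^\perp\psi=a_j$, and $\zeta$ is smooth, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. This $g$ is bounded and supported in $|x|\le\delta^{-1/4}$. Its gradient vanishes for $|x|\le\delta^{-1/8}$ and is $O(1/(|x||\log\delta|))$ elsewhere. In both dimensions we get $[w_{\{j\}}]\le C/\ell$, and \eqref{lady} gives \eqref{low1}.

For $|K|\ge2$, test \eqref{rec} with $\overline{w_K}$ and integrate by parts. This gives
\[
[w_K]\le C\sum_{\emptyset\ne K'\subsetneq K}\norm{\,|y_{K'}||w_{K\setminus K'}|\,}_2\le C\delta^{-1/2}\sum_{\emptyset\ne K'\subsetneq K}(1+[w_{K'}])[w_{K\setminus K'}].
\]
By induction $[w_K]\le C\delta^{(1-|K|)/2}$, and \eqref{low2} follows.
\end{proof}

For $I\subset M$ write $v_I=w_{I\cup\{0\}}$. Define continuous fields $u_I\in\cH$ by
\begin{equation}\label{urec}
u_\emptyset=U,\qquad u_I=-\sum_{K\subsetneq I}\Sigma_{\beta_I\beta_K}X_{I\setminus K}u_K .
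\end{equation}

\begin{theorem}\label{thm:chain}
Assume \eqref{nondeg}. For every $I\subset M$,
\begin{equation}\label{vI}
\mu_Iv_I\simeq\sum_{K\subset I}\Psi_{\beta_K}X_{I\setminus K}u_K .
\end{equation}
If $I\ne\emptyset$, then, with a remainder measured in $H^{-1}$,
\begin{equation}\label{hI}
\mu_Ih_{I\cup\{0\}}=-\sum_{K\subsetneq I}i\delta(\beta_I-\beta_K)\Psi_{\beta_K}X_{I\setminus K}u_K+o(\delta^{1/2}).
\end{equation}
\end{theorem}
\begin{proof}
For $I=\emptyset$, \eqref{vI} is part of Lemma \ref{lem:packet}. Suppose that it holds for the proper subsets of $I$. By \eqref{rec},
\begin{equation}\label{split}
h_{I\cup\{0\}}=\sum_{j\in I}(a_j\cdot\n)v_{I\setminus\{j\}}+(e\cdot\n)w_I+\sum_{\emptyset\ne K\subset I}\big[(w_K\cdot\n)v_{I\setminus K}+(v_{I\setminus K}\cdot\n)w_K\big].
\end{equation}
We claim that everything after the first sum is $o(\delta^{1/2-|I|})$ in $H^{-1}$. For $(e\cdot\n)w_I$ this follows from \eqref{low2}. Each bracket is a divergence, and its norm is at most $2\norm{\,|w_K||v_{I\setminus K}|\,}_2$. If $|K|\ge2$, this is $O(\ell\,\delta^{|K|/2-|I|})$ by \eqref{low2}, \eqref{vI} and \eqref{size}, which is small enough.

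If $K=\{j\}$, split $\mu_{I\setminus K}v_{I\setminus K}$ into wave packets and a remainder as in \eqref{vI}. In the $L^2$ norm of the product with $w_{\{j\}}$, the packets contribute $\norm{w_{\{j\}}}_4\,O(\delta^{-1/4})=o(\delta^{-1/2})$. The remainder also contributes $o(\delta^{-1/2})$, by the second bound in \eqref{low1}. Since $|\mu_{I\setminus K}|=c\,\delta^{|I|-1}$, the claim follows.

Now multiply \eqref{split} by $\mu_I$, and apply \eqref{vI} and Lemma \ref{lem:packet} to the first sum. Since $\sum_{j\in I\setminus K}\gamma_j=\beta_I-\beta_K$, we obtain \eqref{hI}. Finally apply $-R(-E+i\delta\beta_I)$ to \eqref{hI}. By \eqref{res} the remainder becomes $o(\delta^{-1/2})$ in $H^1$. Relations \eqref{step} and \eqref{urec} then give \eqref{vI}.
\end{proof}

\subsection{Singularities of the drag and of the vorticity functional}
Both measurements lead to the same quantity.

\begin{theorem}\label{thm:limit}
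Assume \eqref{nondeg} and $\beta_M<0$. Under either hypothesis of Theorem \ref{thm:main}, the two obstacles have the same value of
\begin{equation}\label{Xi}
\Xi=\sum_{K\subset M,\ \beta_K>0}\ip{X_{M\setminus K}u_K}U .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:kernels}, it suffices to express $\Xi$ through the numbers $\mathsf D_I$, and also through the numbers $\mathsf J_I$.

\emph{The drag.} We have $\mathsf D_{M\cup\{0\}}=\ip{h_{M\cup\{0\}}}{w[e,-E-i\delta\beta_M]}$, and the second factor is $\simeq\Psi_{-\beta_M}U$. By \eqref{hI} and \eqref{gram},
\[
\mu_M\mathsf D_{M\cup\{0\}}\longrightarrow\sum_{\beta_K>0}i(\beta_K-\beta_M)\frac{2\pi}{\beta_K-\beta_M}\ip{X_{M\setminus K}u_K}U=2\pi i\,\Xi .
\]

\emph{The vorticity functional.} Add one more index $0'$, with direction $e$ and frequency $-E-i\delta b$, where $b>\beta_\emptyset+\sum_j|\gamma_j|$. The frequencies remain admissible. For $I\subset M$ put $v_I'=w_{I\cup\{0'\}}$, $v_I''=w_{I\cup\{0,0'\}}$ and $b_I=b-\gamma_I>0$. Then
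\begin{equation}\label{Jsplit}
\mathsf J_{M\cup\{0,0'\}}=2\sum_{I\subset M}(\n v_I,\n v'_{M\setminus I})+2\sum_{I\subsetneq M}(\n v''_I,\n w_{M\setminus I}).
\end{equation}
Theorem \ref{thm:chain} applies to $\overline{v_I'}$ with the parameters $(b,-\gamma_j)$ in place of $(\beta_\emptyset,\gamma_j)$. All signs are then positive, so the solution of \eqref{urec} is $(-1)^{|I|}X_IU$. Hence
\begin{equation}\label{vprime}
\overline{\mu_Iv_I'}\simeq\sum_{K'\subset I}(-1)^{|K'|}\Psi_{b_{K'}}X_IU .
\end{equation}

We show by induction that $\norm{v_I''}_{H^1}=o(\delta^{-|I|-2})$. By \eqref{res}, it is enough to check that $h_{I\cup\{0,0'\}}$ is $o(\delta^{-|I|-1})$ in $H^{-1}$. It has three kinds of terms.
\begin{itemize}
\item The terms $(e\cdot\n)v_I$ and $(e\cdot\n)v_I'$ are $O(\delta^{-|I|-1/2})$.
\item The terms which pair $v_K$ with $v'_{I\setminus K}$ are bounded by $\norm{v_K}_4\norm{v'_{I\setminus K}}_4$. This is $o(\delta^{-|I|-1})$ by \eqref{size}, \eqref{vI} and \eqref{vprime}.
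\item The terms which pair $y_K$, $\emptyset\ne K\subset I$, with $v''_{I\setminus K}$ are bounded by $C\delta^{1-|K|}\norm{v''_{I\setminus K}}_{H^1}$, by Lemma \ref{lem:low}. The induction hypothesis applies to them.
\end{itemize}
This proves the bound. With \eqref{low2}, it shows that the second sum in \eqref{Jsplit} is $o(\delta^{-|M|-1})$.

For the first sum we use \eqref{vI}, \eqref{vprime}, \eqref{gram} and $X_a^*=-X_a$. They show that $\delta\mu_M\mathsf J_{M\cup\{0,0'\}}$ tends to
\[
4\pi E\sum_{I\subset M}\ \sum_{K\subset I,\ \beta_K>0}\ \sum_{K'\subset M\setminus I}\frac{(-1)^{|K'|+|M\setminus I|}}{\beta_K+b_{K'}}\ip{X_{M\setminus K}u_K}U .
\]
For fixed $K$ and $K'$, the signs cancel in the sum over $K\subset I\subset M\setminus K'$, unless $K'=M\setminus K$. The limit is therefore
\[
4\pi E\sum_{\beta_K>0}\frac{\ip{X_{M\setminus K}u_K}U}{\beta_K+b_{M\setminus K}} .
\]
Multiplying by $b$ and letting $b\to\infty$, we obtain $4\pi E\,\Xi$.
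\end{proof}

\section{Identification of the obstacle}
In this section the hypothesis of Theorem \ref{thm:main} is in force. The subscripts in $\Gamma_1,\Gamma_2$, $\Sigma_1,\Sigma_2$, $U_1,U_2$ and so on now refer to the two obstacles.

\subsection{An intertwining operator}
Put $Y_a=\Sigma^*X_a\Sigma$ and $Y_K=\Sigma^*X_K\Sigma$. By choosing frequencies of very different sizes we can isolate single products of these operators.

\begin{lemma}\label{lem:words}
Let $r$ be odd, and let $M_1,\dots,M_r$ be disjoint nonempty sets of indices with directions in $L$. Then the two obstacles have the same value of
\begin{equation}\label{word}
\ip{X_{M_r}Y_{M_{r-1}}\cdots X_{M_3}Y_{M_2}X_{M_1}U}U .
\end{equation}
\end{lemma}
\begin{proof}
Let $M=M_1\cup\dots\cup M_r$. Take $\beta_\emptyset=1$ and $\gamma_j=(-1)^i(|M|+1)^i$ for $j\in M_i$. The \emph{level} of $K\subset M$ is the largest $i$ such that $K$ meets $M_i$, and the level of $\emptyset$ is $0$. If $K$ has level $i\ge1$, both $\gamma_K$ and $\beta_K$ have the sign $(-1)^i$. Thus \eqref{nondeg} holds and $\beta_M<0$.

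If $\beta_K>0$, put $\tilde u_K=u_K$ and $Z^K=X$. If $\beta_K<0$, put $\tilde u_K=\Sigma^*u_K$ and $Z^K=Y$. Since $\Sigma$ is unitary, \eqref{urec} becomes $\tilde u_I=-\sum_{K\subsetneq I}Z^K_{I\setminus K}\tilde u_K$. Therefore
\begin{equation}\label{flags}
\Xi=\sum(-1)^n\ip{Z^{K_n}_{K_{n+1}\setminus K_n}\cdots Z^{K_0}_{K_1\setminus K_0}U}U ,
\end{equation}
where the sum runs over the chains $\emptyset=K_0\subsetneq\dots\subsetneq K_n\subsetneq K_{n+1}=M$, $n\ge0$, in which $K_n$ has even level.

The levels of $K_0,\dots,K_n$ are nondecreasing and at most $r-1$. Merge adjacent factors of the same kind. Then each term of \eqref{flags} has the form \eqref{word}, with an odd number $r'\le r$ of factors. We have $r'=r$ only if all the levels $0,\dots,r-1$ occur. In that case let $C_i$ be the first set of level $i$ in the chain. The product is then
\[
X_{M\setminus C_{r-1}}\cdots Y_{C_2\setminus C_1}X_{C_1},\qquad C_i\subset M_1\cup\dots\cup M_i .
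\]
If all these inclusions are equalities, any set strictly containing $C_i$ has a higher level. So this happens for exactly one chain, whose term is \eqref{word}.

Every other term has fewer factors, or has $r$ factors and a smaller value of the quantity $\sum_{i<r}|M_1\cup\dots\cup M_i|$. The lemma follows from Theorem \ref{thm:limit} by induction on $r$ and then on this quantity.
\end{proof}

\begin{theorem}\label{thm:W}
There is a bounded operator $W\ne0$ on $\cH$ which commutes with $X_a$ for all $a\in L$ and satisfies
\begin{equation}\label{ranges}
W\Ran\Gamma_1\subset\Ran\Gamma_2,\qquad W^*\Ran\Gamma_2\subset\Ran\Gamma_1 .
\end{equation}
\end{theorem}
\begin{proof}
For a noncommutative polynomial $q$ in the letters $X_a,Y_a$, $a\in L$, let $q_1,q_2$ be the corresponding operators for the two obstacles. The letters are skew-adjoint. Hence $\norm{q_mX_eU_m}^2=-\ip{X_eq_m^*q_mX_eU_m}{U_m}$ is a fixed linear combination of numbers \eqref{word}, and it is the same for $m=1,2$.

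The rule $W(q_1X_eU_1)=q_2X_eU_2$ therefore defines a unitary map between the closures $\mathcal K_1,\mathcal K_2$ of the sets of such vectors. These spaces are nonzero by Lemma \ref{lem:scat}(4). They are invariant under the letters, and so are their orthogonal complements. Extend $W$ by zero on $\mathcal K_1^\perp$. Then
\[
WX_a=X_aW,\qquad W\Sigma_1^*X_a\Sigma_1=\Sigma_2^*X_a\Sigma_2W\qquad(a\in L).
\]

It follows that $W_0=\Sigma_2W\Sigma_1^*-W$ commutes with $X_e$, and hence so does $W_0^*W_0$. The operator $W_0$ is compact, because each $\Sigma_m-\mathrm{Id}$ is compact. If $W_0\ne0$, then $W_0^*W_0$ has a nontrivial finite dimensional eigenspace, which is invariant under $X_e$. This is impossible, since $X_e$ has no eigenvalues.

Thus $\Sigma_2W=W\Sigma_1$, and by unitarity $\Sigma_2^*W=W\Sigma_1^*$. Consequently $G_2W=WG_1$, and so $G_2^{1/2}W=WG_1^{1/2}$. This identity, its adjoint and Lemma \ref{lem:scat}(3) give \eqref{ranges}.
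\end{proof}

\subsection{Proof of the main theorem}
A compact set $K\subset\rn$ is a \textbf{carrier} of a scalar function $\phi$ on the unit sphere if $\phi(\theta)=\hat\nu(k\theta)$ for some distribution $\nu$ supported in $K$.

\begin{lemma}\label{lem:carrier}
Let $\phi\ne0$.
\begin{itemize}
\item[(1)] Two carriers of $\phi$ intersect if their union has a connected complement.
\item[(2)] Every nonempty family of convex carriers of $\phi$ has a nonempty intersection. If this intersection is a single point, that point lies in every carrier of $\phi$ whose complement is connected.
\end{itemize}
\end{lemma}
\begin{proof}
If the carriers in (1) were disjoint, the two functions $z_\nu$ would patch, by Lemma \ref{lem:rellich}(1), to a solution of the Helmholtz equation in $\rn$. Lemma \ref{lem:rellich}(2) would then give $\phi=0$.

A point outside two compact convex sets lies in an intersection of two open half spaces which avoids both. This intersection is convex and unbounded. So the functions $z_\nu$ of a family of convex carriers patch to a solution $z$ outside the intersection of the family. As before, this intersection cannot be empty.

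Suppose that it is $\{x_0\}$, and that a carrier $K$ with connected complement does not contain $x_0$. Then $z$ agrees, on the connected set $\rn\setminus(K\cup\{x_0\})$, with the outgoing solution attached to $K$. Hence $z$ extends across $x_0$ as a solution, which is again impossible.
\end{proof}

We need two properties of $\Ran\Gamma$. First,
\begin{equation}\label{point}
q(\theta)\exp(-ik\theta\cdot x)P_\theta c\in\Ran\Gamma\qquad(x\in\inte S,\ c\in\rn,\ q\mbox{ a polynomial}).
\end{equation}
Indeed, let $\eta\ge0$ be a radial bump with sufficiently small support. Then $\hat\eta$ is a nonzero constant on $\{|\xi|=k\}$, and $\mathbb P\,q(-i\n/k)(\eta(\cdot-x)c)$ belongs to $\cX$. Second,
\begin{equation}\label{carry}
\mbox{$S$ carries each component of $q(\theta)\,\theta\wedge u(\theta)$}\qquad(u\in\Ran\Gamma,\ q\mbox{ a polynomial}).
\end{equation}
This holds because $\theta\wedge\Gamma f$ is a constant multiple of the Fourier transform of $\curl f$ at $k\theta$, and $\curl f$ is supported in $S$.
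\medskip

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with cases (i) and (ii).

\emph{Step 1: an operator which commutes with all multiplications.} In case (i) put $Z=W$. In case (ii) choose coordinates in which $L=\{x_N=0\}$. Then $W$ commutes with $\theta_1,\dots,\theta_{N-1}$, and hence with $\theta_N^2$. So $Z=\theta_NW+W\theta_N$ commutes with every $\theta_i$.

If this operator is zero, then $W$ anticommutes with $\theta_N$. Let $\varrho$ be the reflection in $L$, and put $(\Pi u)(\theta)=\varrho u(\varrho\theta)$. Then $\Pi\Ran\Gamma_1$ is the range attached to the obstacle $\varrho S_1$, and $W\Pi$ commutes with every $\theta_i$. In this event we replace $S_1$ by $\varrho S_1$ and take $Z=W\Pi$.

In all cases $Z\ne0$ commutes with multiplication by continuous functions. By \eqref{ranges}, \eqref{point} and \eqref{carry}, $S_2$ carries each component of
\[
\exp(-ik\theta\cdot x)\,\theta\wedge Z(P_\theta c)\qquad(x\in\inte S_1,\ c\in\rn).
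\]
The same holds for $Z^*$ with the obstacles exchanged.

\emph{Step 2: the convex hulls.} The fields $q(\theta)P_\theta c$ span a dense subspace of $\cH$, so $Z(P_\theta c)\ne0$ for some $c$. This field is tangent, so $\theta\wedge Z(P_\theta c)$ has a nonzero component $\phi$. By Step 1, $S_2-x$ carries $\phi$ for every $x\in\inte S_1$. Lemma \ref{lem:carrier}(2) shows that the set
\[
\mathcal T=\bigcap_{x\in\inte S_1}(\conv S_2-x)=\{x_0:\ x_0+\conv S_1\subset\conv S_2\}
\]
is not empty. The same argument for $Z^*$ places a translate of $\conv S_2$ inside $\conv S_1$. The two convex hulls therefore have the same volume, and $x_0+\conv S_1=\conv S_2$ for each $x_0\in\mathcal T$. In particular $\mathcal T$ is a single point $x_0$.

\emph{Step 3: the obstacles.} Each carrier $S_2-x$ has a connected complement, so it contains $x_0$ by Lemma \ref{lem:carrier}(2). Thus $x_0+\inte S_1\subset S_2$, and taking closures gives $x_0+S_1\subset S_2$. Exchanging the obstacles gives $S_2-x_0\subset S_1$. This proves (i) and (ii).

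\emph{Step 4: bodies of revolution.} In case (iii), translate both axes to $\R e$. The orthogonal maps which fix $e$ then preserve the obstacles. Hence they fix $U_m$ and commute with $\Sigma_m$. So the spaces $\mathcal K_m$ of Theorem \ref{thm:W} lie in the space of invariant fields, which are those of the form $h(\theta_1)P_\theta e$. Since $U_m$ is analytic and not zero, the fields $q(\theta_1)\theta_1U_m$ are dense in this space. Thus $W$ is unitary on it. As $W$ commutes with $\theta_1$, it acts there as multiplication by a function $\omega(\theta_1)$ with $|\omega|=1$.

Let $x\in\inte S_1$ be at distance $d>0$ from the axis, and let $C_x\subset\inte S_1$ be the circle obtained by rotating $x$. The Fourier transform of the uniform measure on $C_x$, evaluated at $k\theta$, is a constant multiple of
\[
h_x(\theta_1)=\exp(-ikx_1\theta_1)\,J_0\Big(kd\sqrt{1-\theta_1^2}\Big),
\]
where $J_0$ is the Bessel function. The function $h_x$ is entire of exponential type. Mollifying the measure as in \eqref{point} gives $h_xP_\theta e\in\Ran\Gamma_1$. By \eqref{ranges} and \eqref{carry},
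\begin{equation}\label{ring}
\theta_2\,\omega(\theta_1)h_x(\theta_1)=\hat\nu(k\theta)\qquad\mbox{for some $\nu$ supported in }S_2 .
\end{equation}

Put $\theta=(\cos\vartheta,\sin\vartheta,0)$. The right side of \eqref{ring} is then an entire, odd, $2\pi$-periodic function of $\vartheta$. Dividing by $\sin\vartheta$, we see that $\omega h_x$ is an entire function of $\zeta=\cos\vartheta$. It has exponential type by the Paley--Wiener bound on $\hat\nu$.

For any $\zeta\in\mathbb C$ we can vary $d$ so that $h_x(\zeta)\ne0$. Hence $\omega$ is entire, and as a quotient of functions of exponential type it has order at most one. It has no zeros, because $\omega(\zeta)\overline{\omega(\bar\zeta)}=1$. By Hadamard's theorem, $\omega(\zeta)=c\exp(-ikt\zeta)$ with $|c|=1$ and $t$ real.

The left side of \eqref{ring} is now $c\,\theta_2h_{x+te}(\theta_1)$. It is carried both by $S_2$ and by the circle $C_x+te$. Removing a circle from a connected open subset of $\R^3$ leaves it connected, so these two carriers intersect by Lemma \ref{lem:carrier}(1). By rotational invariance, $x+te\in S_2$. The points $x$ considered are dense in $S_1$, so $S_1+te\subset S_2$. The operator $W^*$ acts as multiplication by $\bar\omega$ and gives the opposite inclusion.
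\end{proof}

\section{Conclusion}
For a suitably designed unsteady stream, the drag history and the vorticity functional each determine an obstacle in an unbounded Navier--Stokes fluid, up to the symmetries listed in Theorem \ref{thm:main}. One direction of the stream suffices in the plane and among bodies of revolution, and two directions suffice for all obstacles in space. In these settings the design problem of matching an attainable drag history has only one solution up to those symmetries, with no constraint on the boundary regularity or on the number of components.

The result concerns exact data. It rests on analytic continuation and on derivatives of all orders, and it gives no stability estimate. The proof uses the continuous spectrum of the exterior Stokes operator, so it does not cover the truncated domain used in \cite{gmz}. We do not know whether a stream of fixed direction determines a general three-dimensional obstacle up to the isometries which preserve that direction.

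\end{document}
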